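\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}

\title{A Direct Proof of the Occupation-Weighted Performance Bound for Rollout Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hansson and Wahlberg bound the excess cost of a rollout policy in a stochastic shortest path problem by the expected sum of local errors incurred before termination. We prove their bound with one chain of inequalities and one induction on a sequence of numbers. The proof uses no auxiliary lemma, stopped process, conditional expectation, or dominated convergence. Because it never has to show that the remaining optimal value tends to zero, it also dispenses with three hypotheses: properness of the policy, boundedness of the value functions, and existence of minimizing controls. Their properness theorem for positive stage costs follows from the same induction in a few lines. A five-state example shows that an improper policy can attain the bound with equality.
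\end{abstract}

\section{Introduction}

In a stochastic shortest path problem, a controller pays an undiscounted cost at every stage until the state reaches a terminal point \cite{bt1991}. A policy is \emph{proper} from a given initial state if termination has probability one and the expected cost is finite. A \emph{rollout} policy chooses controls by one-step lookahead, with an approximation $V$ standing in for the optimal value $V^*$.

The main theorem of Hansson and Wahlberg \cite[Theorem~1]{hw} says that a proper rollout policy loses at most the expected sum, over the states it visits, of twice the local approximation error plus the local optimization error. They first prove an exact formula for the loss and then estimate its terms. Most of the work goes into the formula, where the process is stopped and the optimal value remaining at the stopping time is shown to vanish in the limit.

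An upper bound does not need that formula. The remaining value is nonnegative and stands on the smaller side of the inequality, so it can be deleted. Stopping is not needed either, since the terminal state is absorbing and contributes zero to every sum. What is left is the short proof of Theorem~\ref{thm:main}, which gives the same bound under fewer hypotheses.

The individual steps are classical, and Section~\ref{sec:related} attributes them. The contribution of this note is to reduce the proof to these steps alone and to identify the hypotheses that thereby become unnecessary.

\section{Problem setup and greedy policies}

The model and notation are those of \cite{hw}. States, controls, and disturbances take values in measurable spaces $\X$, $\U$, and $\W$, and
\[
 x_{k+1}=F(x_k,u_k,w_k),\qquad u_k\in U(x_k),\qquad x_0=x .
\]
Here $F$ is measurable and the $w_k$ are independent with law $\mu$. The stage cost $f:\X\times\U\to[0,\infty)$ is measurable. At the terminal state $t$ the only control is $0$, with $f(t,0)=0$ and $F(t,0,w)=t$.

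A policy sets $u_k=\pi_k(x_k)$ for measurable maps $\pi_k$ with $\pi_k(y)\in U(y)$. It is stationary if all $\pi_k$ equal one map, also written $\pi$. With $\tau=\inf\{k\ge0:x_k=t\}$, put
\[
 J^\pi(x)=\E\Bigl[\sum_{k=0}^{\tau-1}f(x_k,u_k)\Bigr],
 \qquad V^*(x)=\inf_\pi J^\pi(x).
\]
In particular $V^*\ge0$ and $V^*(t)=0$. For $G=V^*$, or for an approximation $G=V$, write
\[
 Q_G(y,u)=f(y,u)+\int G(F(y,u,w))\,\mu(dw),
 \qquad (TG)(y)=\inf_{u\in U(y)}Q_G(y,u).
\]

\begin{assumption}\label{ass}
The functions $V,V^*:\X\to\R$ are measurable, the integrals defining $Q_V$ and $Q_{V^*}$ are finite for $u\in U(y)$, and $TV^*\le V^*$.
\end{assumption}

This assumption is in force throughout. It is implied by Assumption~1 of \cite{hw}, which also asks for bounded $V$ and $V^*$, for the equality $TV^*=V^*$, and for measurable minimizers of $Q_V$ and $Q_{V^*}$.

Two measurable functions $\eta,\varepsilon_+:\X\to[0,\infty)$ describe the errors. A stationary policy $\pi$ is \emph{$\eta$-greedy} with respect to $V$ if
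\begin{equation}
 Q_V(y,\pi(y))\le (TV)(y)+\eta(y),\qquad y\ne t.
 \label{eq:greedy}
\end{equation}
Exact rollout is the case $\eta=0$. The local approximation error $\varepsilon_+$ is required to satisfy
\begin{equation}
 \int\bigl|(V-V^*)(F(y,u,w))\bigr|\,\mu(dw)\le\varepsilon_+(y),
 \qquad y\ne t,\quad u\in U(y).
 \label{eq:error}
\end{equation}

\section{Relation to existing proofs}\label{sec:related}

The factor-two estimate for a greedy control, which appears below as \eqref{eq:chain}, is the standard one; see Singh and Yee \cite{sy} and \cite[Prop.~6.1]{ndp}. The arguments discussed here share this estimate and differ in how they accumulate it over time. None of the results quoted in this section is used in our proofs.

\subsection{The cost-difference identity}
The proof in \cite{hw} goes through an undiscounted version of the performance difference lemma \cite{kl}. It conditions on $x_k$, telescopes up to the random time $\tau\wedge m$, and checks that all terms are finite. It then uses properness, boundedness, and dominated convergence to show that $\E[V^*(x_{\tau\wedge m})]\to0$.

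The closest precedent for our argument occurs later in the same paper. In the proof of \cite[Theorem~2]{hw}, this terminal term is dropped by its sign, for a constant error bound and under a Lyapunov condition. That step is used there to show that the cost is finite, after which the main theorem is invoked. We use the sign to prove the main theorem itself.

\subsection{Drift comparison for Markov chains}
The comparison theorem of Meyn and Tweedie \cite[Theorem~14.2.2]{mt} turns a drift inequality between nonnegative functions into an inequality between expected sums up to a stopping time. Applied to \eqref{eq:chain}, it would also give Theorem~\ref{thm:main}. Its stopping-time form rests on Dynkin's formula and a truncation of the stopping time. Absorption at $t$ lets us avoid both: our induction is the elementary fixed-horizon case of the comparison theorem, and that case suffices. The same telescoping underlies relaxed dynamic programming estimates for deterministic systems \cite{gr}.

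\subsection{Dynamic programming with nonnegative costs}
For nonnegative costs, a policy that is exactly greedy for $V^*$ is optimal whether or not it terminates \cite{strauch}, \cite[Prop.~1]{bertsekas}. Theorem~\ref{thm:main} is a quantitative form of this fact. One could derive it in that theory by showing that the right-hand side of \eqref{eq:main} is a supersolution of the policy evaluation equation, and then proving that $J^\pi$ lies below every nonnegative supersolution. The direct proof needs neither step. Table~\ref{tab} lists what each route requires.

\begin{table}[ht]
\centering
\small
\caption{Ingredients beyond the one-step estimate and summation of nonnegative terms.}
\label{tab}
\begin{tabularx}{\textwidth}{@{}lX@{}}
\toprule
Route & Further ingredients\\
\midrule
Cost-difference identity & Stopped sums, properness, boundedness, dominated convergence\\
Comparison at a stopping time & Dynkin's formula, truncated stopping times\\
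Supersolution & Evaluation equation for the error sum, minimality of $J^\pi$\\
This note & None\\
\bottomrule
\end{tabularx}
\end{table}

\section{The cost difference by a single induction}

\begin{theorem}[Occupation-weighted bound]\label{thm:main}
If $\pi$ is $\eta$-greedy with respect to $V$, then for every initial state $x$,
\begin{equation}
 J^\pi(x)\le V^*(x)+\E\Bigl[\sum_{k=0}^{\tau-1}\bigl(2\varepsilon_+(x_k)+\eta(x_k)\bigr)\Bigr].
 \label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Set $e(y)=2\varepsilon_+(y)+\eta(y)$ for $y\ne t$, and $e(t)=0$. For $y\ne t$, by \eqref{eq:error} the functions $Q_V(y,\cdot)$ and $Q_{V^*}(y,\cdot)$ differ by at most $\varepsilon_+(y)$ on $U(y)$, and hence so do their infima. With \eqref{eq:greedy} and $TV^*\le V^*$, this gives
\begin{equation}
 Q_{V^*}(y,\pi(y))\le Q_V(y,\pi(y))+\varepsilon_+(y)
 \le (TV)(y)+\eta(y)+\varepsilon_+(y)\le V^*(y)+e(y).
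 \label{eq:chain}
\end{equation}
At $y=t$ both ends of \eqref{eq:chain} are zero. We may therefore put $y=x_k$ and take expectations. Since $w_k$ is independent of $x_k$,
\begin{equation}
 \E f(x_k,u_k)+\E V^*(x_{k+1})\le \E V^*(x_k)+\E e(x_k).
 \label{eq:step}
\end{equation}
Induction on $n$, starting from equality at $n=0$, yields
\begin{equation}
 \sum_{k<n}\E f(x_k,u_k)+\E V^*(x_n)\le V^*(x)+\sum_{k<n}\E e(x_k).
 \label{eq:finite}
\end{equation}
Delete $\E V^*(x_n)\ge0$ and let $n\to\infty$. The summands $f(x_k,u_k)$ and $e(x_k)$ are nonnegative and vanish for $k\ge\tau$, so the result is \eqref{eq:main}.
\end{proof}

The induction step applies \eqref{eq:step} with $k=n$ and then the induction hypothesis. Nothing is subtracted, so it is valid in $[0,\infty]$ and no expectation has to be shown finite. The only integration result involved is Tonelli's theorem, which gives \eqref{eq:step} and exchanges the final sums with $\E$.

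As $V^*(x)$ is finite, it can be moved to the left of \eqref{eq:main}. Restricted to proper policies, the statement is then Theorem~1 of \cite{hw}, with the same error functions and constants.

\begin{corollary}[Uniform bound]
If also $\|V-V^*\|_\infty\le\varepsilon$ and $\eta\le\bar\eta$, then
$J^\pi(x)\le V^*(x)+(2\varepsilon+\bar\eta)\E[\tau]$, where $0\cdot\infty=0$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\varepsilon_+=\varepsilon$ away from $t$.
\end{proof}

\begin{remark}[Certainty-equivalent rollout]
Suppose that the stationary policy $\pi$ minimizes $f(y,u)+V(F(y,u,\bar w))$ for a nominal disturbance $\bar w$. Suppose also that this expression differs from $Q_V(y,u)$ by at most a finite measurable $\delta(y)$ on $U(y)$. Comparing infima as in \eqref{eq:chain} shows that $\pi$ is $2\delta$-greedy, as observed in \cite[Lemma~3]{hw}. Hence \eqref{eq:main} holds with $\eta=2\delta$, whether or not $\pi$ is proper.
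\end{remark}

\section{Properness as a consequence}

Since \eqref{eq:finite} does not presuppose termination, it can be used to prove termination. Part (b) below recovers Theorem~3 of \cite{hw} without passing through a Lyapunov theorem.

\begin{corollary}[Properness]\label{cor:proper}
Let $\pi$ be $\eta$-greedy, fix $x$, and let $\bar e\ge0$ be a constant such that $2\varepsilon_+(x_k)+\eta(x_k)\le\bar e$ almost surely on $\{x_k\ne t\}$ for every $k$.
\begin{enumerate}
\item[(a)] If $\E[\tau]<\infty$, then $\pi$ is proper from $x$ and $J^\pi(x)\le V^*(x)+\bar e\,\E[\tau]$.
\item[(b)] If $f(y,u)\ge c_{\min}>\bar e$ for all $y\ne t$ and $u\in U(y)$, then $\pi$ is proper from $x$ and
\[
 \E[\tau]\le\frac{V^*(x)}{c_{\min}-\bar e},\qquad
 J^\pi(x)\le\frac{c_{\min}}{c_{\min}-\bar e}\,V^*(x).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is immediate from \eqref{eq:main}. For (b), the numbers $N_n=\sum_{k<n}\Pp(x_k\ne t)$ are finite and increase to $\E[\tau]$. By \eqref{eq:finite}, $c_{\min}N_n\le V^*(x)+\bar eN_n$. This gives the bound on $\E[\tau]$, and (a) gives the rest.
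\end{proof}

For unit stage costs, exact rollout, and $\|V-V^*\|_\infty\le\varepsilon<1/2$, take $c_{\min}=1$ and $\bar e=2\varepsilon$. This yields the minimum-time guarantee $\E[\tau]\le V^*(x)/(1-2\varepsilon)$ of \cite[Corollary~2]{hw}.

\section{Tightness of the argument}

The results of this section are not needed for Theorem~\ref{thm:main}. The first shows that deleting the terminal term loses nothing in the limit. It also extends the identity of \cite[Lemma~1]{hw} to all stationary policies. Its tail estimate follows \cite[Prop.~4]{bertsekas}.

\begin{proposition}[Exact cost difference]
Suppose $TV^*=V^*$. Let $\pi$ be any stationary policy, and put $a(y)=Q_{V^*}(y,\pi(y))-V^*(y)\ge0$. Then, as an equality in $[0,\infty]$,
\[
 J^\pi(x)=V^*(x)+\E\Bigl[\sum_{k=0}^{\tau-1}a(x_k)\Bigr].
\]
\end{proposition}

\begin{proof}
We have $a(t)=0$, and with $a$ in place of $e$ both \eqref{eq:step} and \eqref{eq:finite} are equalities. Deleting the terminal term gives ``$\le$'', which settles the case $J^\pi(x)=\infty$. If $J^\pi(x)<\infty$, the Markov property gives
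\[
 0\le\E V^*(x_n)\le\E J^\pi(x_n)=\sum_{k\ge n}\E f(x_k,u_k)\longrightarrow0,
\]
so equality in \eqref{eq:finite} passes to the limit.
\end{proof}

The next example, a variant of one link of the chain in \cite[Theorem~4]{hw}, shows that \eqref{eq:main} is informative for improper policies.

\begin{example}[Equality without termination]
Take states $s,g,b,z,t$ and $\varepsilon>0$. From $s$, one control leads to $g$ at cost $0$ and another leads to $b$ at cost $2\varepsilon$. The remaining moves $g\to t$, $b\to z$, and $z\to z$ are forced and free, so $V^*\equiv0$. Let $V(g)=\varepsilon$, $V(b)=-\varepsilon$, and $V=0$ elsewhere. Then \eqref{eq:error} holds with $\varepsilon_+(s)=\varepsilon$ and $\varepsilon_+=0$ elsewhere. Both controls at $s$ have $Q_V=\varepsilon$, so the policy that moves to $b$ is an exact rollout. From $s$ it never terminates, and both sides of \eqref{eq:main} equal $2\varepsilon$.
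\end{example}

\section{Implications, scope, and limitations}

\subsection{Only half of Bellman's equation is used}
The inequality $TV^*\le V^*$ already follows from the rest of Assumption~\ref{ass}. For a policy $\pi=(\pi_0,\pi_1,\ldots)$ with tail $\pi'=(\pi_1,\pi_2,\ldots)$, Tonelli's theorem gives
\[
 J^\pi(y)=f(y,\pi_0(y))+\int J^{\pi'}(F(y,\pi_0(y),w))\,\mu(dw)
 \ge Q_{V^*}(y,\pi_0(y))\ge(TV^*)(y).
\]
Now take the infimum over $\pi$. Thus Theorem~\ref{thm:main} requires no measurable selection result.

\subsection{Limitations}
Nonnegativity of the costs, which \cite{hw} also assumes, is what allows properness to be dropped. Consider the familiar problem with one nonterminal state, at which one may wait for free or terminate at cost $-1$. Waiting forever is exactly greedy for $V=V^*$, yet its cost $0$ exceeds the optimal value $-1$. So \eqref{eq:main} can fail for improper policies when costs are signed.

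The right-hand side of \eqref{eq:main} may be infinite, and a finite right-hand side does not imply termination. As in \cite{hw}, the functions $\varepsilon_+$ and $\eta$ are taken as given.

\section{Discussion and conclusions}

The occupation-weighted bound follows from the pointwise estimate \eqref{eq:chain} and the numerical recursion \eqref{eq:step}. The stopping, boundedness, and properness in the original proof serve to evaluate a limit whose sign is all that the bound requires. Removing them shortens the proof and extends the theorem to unbounded value functions and improper policies. Properness can then be obtained afterwards, from the same inequality, when stage costs exceed the local errors by a fixed margin.

\end{document}
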